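# Tandem Markov Chain Score Ascent: Fast Mixing and Low Variance from the Same Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain score ascent (MCSA) minimizes the inclusive Kullback–Leibler (KL) divergence with gradients supplied by an independence sampler. Given $N$ likelihood evaluations per iteration, one can run one chain for $N$ steps, which raises the mixing rate to the power $N$, or run $N$ chains for one step, which divides the gradient variance by $N$. We ask whether this choice is necessary. It is for reversible kernels, but not in general. The points that a stationary independent Metropolis–Hastings chain discards are again independent proposals, so they can drive further chains at no likelihood cost. The resulting *tandem* scheme has both benefits. We compute its worst-case total variation distance exactly and show that it is minimax optimal. With $M$ chains, its long-run variance is within $O(M^{-1/2})$ of the smallest possible value, even with unbounded weights and one evaluation per iteration. For two-valued weights the gap has exact order $M^{-2/3}$, an exponent of the Kardar–Parisi–Zhang class.

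## 1 Introduction

Variational inference approximates a posterior $\pi$ by a member $q(\cdot;\lambda)$ of a tractable family. When the criterion is the inclusive KL divergence, the gradient is an expectation under $\pi$. Markovian score climbing (MSC; Naesseth et al., 2020) and joint stochastic approximation (JSA; Ou and Song, 2020) estimate it with a Markov chain whose proposals come from the current approximation.

Kim et al. (2022) unified these methods as MCSA and compared them at a fixed budget of $N$ proposals per iteration. Let $r$ be the mixing rate of one independent Metropolis–Hastings (IMH) step. JSA takes $N$ consecutive steps and has rate $r^N$, but its gradient variance may hardly decrease with $N$. Their parallel scheme, pMCSA, advances $N$ chains by one step each. It divides the variance by $N$ and settles for the rate $r$.

Must one benefit be given up for the other? We show that it need not, provided that the chains pass their discarded points to one another. The same device also lowers the long-run variance, which governs the final error and is identical for JSA and pMCSA.

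**Contribution Summary**

❶ We prove lower bounds for a class of schemes that contains MSC, JSA and pMCSA. Among reversible schemes with $N$ independent states, the rate of pMCSA is optimal (**Theorem 1**).

❷ We introduce tandem MCSA (tMCSA), which has the variance reduction of pMCSA and the mixing rate of JSA (**Proposition 1**, **Theorem 2**).

❸ We show that adding chains drives its long-run variance to the lower bound at every fixed budget (**Theorem 3**, **Corollary 1**).

❹ We find the exact order of the remaining gap for two-valued weights (**Theorem 4**).

## 2 Background

**Score Ascent.** The negative gradient of the inclusive KL divergence is $\mathbb E_\pi s(\lambda;z)$, where $s=\nabla_\lambda\log q(z;\lambda)$. Except in Corollary 1, we follow Kim et al. in analyzing the kernel at a fixed $\lambda$.

Let $\pi$ and the proposal $q>0$ be densities on $\mathcal Z\subseteq\mathbb R^d$, and put $w=\pi/q$. Let $f$ satisfy $\pi(f)=0$. The case of interest is a centered linear functional of the score.

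**Independent Metropolis–Hastings.** From a state $x$, IMH draws $y\sim q$ and a uniform $U\in(0,1)$. It moves to $y$ if $Uw(x)\le w(y)$.

## 3 Limits of Markov Chain Score Ascent

### 3.1 Schemes and Technical Assumptions

A *scheme* with memory $M$ and budget $N$ stores $\eta\in\mathcal Z^M$. In each iteration it draws $N$ independent proposals. A fixed randomized rule then selects the entries of the next state from the $M+N$ available points. It also returns a convex combination $\hat f$ of the values of $f$ at those points. We write $P$ for the kernel of $\eta$, and $\Pi=\pi^{\otimes M}$.

The scheme is *exact* if the following holds for every density $q'$ with $\log(q'/q)$ bounded. Let $\pi'\propto wq'$. If the same rule receives proposals from $q'$ and $\eta\sim\pi'^{\otimes M}$, then the next state has law $\pi'^{\otimes M}$ and $\mathbb E\hat f=\pi'(f)$.

Thus the validity of an exact scheme rests only on unnormalized weights. MSC, its Rao–Blackwellized version MSC-RB, and JSA are exact with $M=1$. The scheme pMCSA is exact with $M=N$.

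Besides the stationary variance of $\hat f$, we study

$$
d(k)=\sup_\eta d_{\rm TV}\big(P^k(\eta,\cdot),\Pi\big),\qquad
\rho=\limsup_{k\to\infty} d(k)^{1/k},\qquad
V=\limsup_{k\to\infty}\frac Nk\operatorname{Var}\sum_{i=1}^k\hat f_i .
$$

The last quantity, computed with $\eta_0\sim\Pi$, is the *long-run variance* per proposal.

**Assumption 1** (Bounded weight). We have $w\le w^*<\infty$ everywhere, where $w^*=\operatorname{ess\,sup}w$. We set $r=1-1/w^*$.

**Assumption 2** (Second moments). The quantities $\kappa=\pi(w)$, $\sigma^2=\pi(f^2)$ and $V_{\rm IS}=\pi(wf^2)$ are finite.

Here $V_{\rm IS}$ is the asymptotic variance of self-normalized importance sampling.

### 3.2 Lower Bounds

**Theorem 1.** *Consider any exact scheme. Under Assumption 1:*

*(a) If $kN\le(1-\epsilon)Mw^*$ with $\epsilon\in(0,1)$, then $d(k)\ge1-C/M$, where $C$ depends only on $\pi,q,\epsilon$. If $w$ takes only the values $0$ and $w^*$, then $d(k)\ge\mathbb P(\mathrm{Bin}(kN,1/w^*)<M)$ for all $k$.*

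*(b) If $P$ is $\Pi$-reversible, then $\rho\ge1-N/(Mw^*)$.*

*Under Assumption 2:*

*(c) $V\ge V_{\rm IS}$.*

*Proof.* See Appendix A.1.

**Discussion.** For $M=N$, part (b) reads $\rho\ge r$. A reversible scheme that keeps $N$ independent states therefore cannot improve on the rate of pMCSA.

JSA and pMCSA both have $V=V_1$, the asymptotic variance of a single IMH chain. Indeed, the first averages one run of length $kN$, and the second averages $N$ independent runs of length $k$. Neither approaches the bound (c) as $N$ grows, unless $V_1$ already equals it.

## 4 Tandem Markov Chain Score Ascent

### 4.1 Passing On the Discarded Point

**Algorithm Description.** An IMH step keeps one point and discards another: the proposal after a rejection, or the old state after an acceptance. We offer the discarded point to the next chain. One pass through all the chains is called a *sweep*.

> **Algorithm 1: one iteration of tMCSA**
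>
> **Input:** states $x^1,\dots,x^M$, parameter $\lambda$, stepsize $\gamma$.
>
> 1. For $n=1,\dots,N$:
>    - Draw $y\sim q$.
>    - For $m=1,\dots,M$, draw a uniform $U$ and exchange $x^m$ with $y$ if $Uw(x^m)\le w(y)$.
>    - Record $\bar s_n=M^{-1}\sum_m s(\lambda;x^m)$.
> 2. Set $\lambda\leftarrow\lambda+\gamma N^{-1}\sum_n\bar s_n$.

For $M=1$ this is JSA. Number the sweeps consecutively by $t$, and let $Y_t^0$ be the fresh proposal. The state $X_t^m$ of chain $m$ and its discarded point $Y_t^m$ satisfy

$$
(X_t^m,Y_t^m)=\begin{cases}(Y_t^{m-1},X_{t-1}^m)&\text{if }U_t^m\,w(X_{t-1}^m)\le w(Y_t^{m-1}),\\ (X_{t-1}^m,Y_t^{m-1})&\text{otherwise.}\end{cases}\tag{1}
$$

**Proposition 1.** *If $X_0\sim\Pi$, then for every $T$,*

$$
(X_T^1,\dots,X_T^M,\;Y_1^M,\dots,Y_T^M)\sim\pi^{\otimes M}\otimes q^{\otimes T},
$$

*and each $(X_t^m)_{t\ge0}$ is a stationary IMH chain. In particular, tMCSA is exact and $\operatorname{Var}\hat f\le\sigma^2/M$.*

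*Proof.* See Appendix A.2.

Every chain thus takes $N$ steps per iteration, while the chains remain independent at each fixed time.

### 4.2 Mixing

**Theorem 2.** *Under Assumption 1, tMCSA satisfies*

$$
d(k)=\mathbb P\big(\mathrm{Bin}(kN,1/w^*)<M\big)\qquad\text{and}\qquad\rho=r^N .
$$

*For pMCSA, $d(k)=1-(1-r^k)^N$. When $M=N$, the first distance is at most the second for every $k$.*

*Proof.* See Appendix A.3.

**Discussion.** By Theorem 1(a), tMCSA is minimax optimal for every $(k,M,N,w^*)$. The rate $r^N$ takes effect after a delay of about $Mw^*/N$ iterations. The same theorem shows that, for large $M$, this delay is unavoidable on every target.

When $M=N\to\infty$, any fixed number $k>w^*$ of iterations suffices for tMCSA to mix. In contrast, pMCSA needs about $\log N/\log(1/r)$.

### 4.3 Long-Run Variance

Let $V_M$ be the long-run variance of tMCSA. It does not depend on $N$, which only groups the sweeps into iterations.

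**Theorem 3.** *Under Assumption 2, we have $V_{\rm IS}\le V_M\le V_1$ and*

$$
V_M-V_{\rm IS}\le\frac{9\big(V_{\rm IS}+\lceil\sqrt M\,\rceil\,\kappa\sigma^2\big)}{M}.
$$

*Proof.* See Appendix A.4.

**Discussion.** The weights need not be bounded, and the budget may be $N=1$. Whenever $\kappa\sigma^2$ is comparable to $V_{\rm IS}$, the relative excess is $O(M^{-1/2})$, however poor the proposal is.

The improvement survives adaptation. For an exponential family with statistic $\Phi$ in mean parameters, natural-gradient score ascent with stepsize $1/k$ is

$$
\lambda_k=\lambda_{k-1}+k^{-1}(\hat\Phi_k-\lambda_{k-1}),
$$

and the optimum is $\lambda^*=\pi(\Phi)$. Let iteration $k$ use a proposal $q_{\lambda_{k-1}}$.

**Corollary 1.** *Let $\Phi$ be bounded, and let $\lambda_0$ lie in the closed convex hull of $\Phi(\mathcal Z)$. On that hull, suppose that $\pi/q_\lambda$ is uniformly bounded and that $\log q_\lambda(z)$ is Lipschitz in $\lambda$, uniformly in $z$. Then, for any initial states and any vector $c$, tMCSA satisfies*

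$$
kN\;\mathbb E\big[(c^\top(\lambda_k-\lambda^*))^2\big]\longrightarrow V_M,
$$

*evaluated at $q=q_{\lambda^*}$ and $f=c^\top(\Phi-\lambda^*)$. For JSA and pMCSA the limit is $V_1$.*

*Proof.* See Appendix A.5.

### 4.4 Computational Cost Comparison

Likelihood values travel with their points. An iteration therefore needs $N$ likelihood evaluations, which can run in parallel. It also needs at most $M+N$ evaluations of $q$ and of the score, and $MN$ scalar comparisons.

**Table 1.** Three ways to spend $N$ likelihood evaluations.

| Scheme | $\operatorname{Var}\hat f$ | $\rho$ | $V$ | Scores | Comparisons |
|---|---|---|---|---|---|
| JSA | can exceed $r^N\sigma^2$ | $r^N$ | $V_1$ | $N$ | $N$ |
| pMCSA | $\sigma^2/N$ | $r$ | $V_1$ | $N$ | $N$ |
| **tMCSA** ($M=N$) | $\le\sigma^2/N$ | $r^N$ | $V_{\rm IS}+O(N^{-1/2})$ | $\le2N$ | $N^2$ |

## 5 Evaluations on Solvable Targets

### 5.1 A Conditioned Proposal

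**Proposition 2.** *Let $w\in\{0,w^*\}$ and $\sigma^2<\infty$. Then $V_M=(1+r/M)V_{\rm IS}$. For MSC, MSC-RB and JSA with $N$ fresh proposals, $\operatorname{Var}\hat f\ge r^N\sigma^2$ and $V\ge2r^{2N}V_{\rm IS}$.*

*Proof.* See Appendix A.6.

**Discussion.** When $N\ll w^*$, all four earlier schemes lose a factor of at least about two here. With ten chains, tMCSA is within ten percent of the optimum for every $w^*$.

### 5.2 Two Positive Weights

**Theorem 4.** *Let $w=w_1$ on a set $A$ and $w=w_0$ on $A^c$, where $0<w_0<w_1$ and $0<q(A)<1$. Let $\sigma^2<\infty$. If $\pi(f1_A)\ne0$, there are constants $c,C>0$ such that, for all large $M$,*

$$
cM^{-2/3}\le V_M-V_{\rm IS}\le CM^{-2/3}.
$$

*If $\pi(f1_A)=0$, then $V_M-V_{\rm IS}=O(1/M)$.*

*Proof.* See Appendix A.7.

**Discussion.** The rate $1/M$ of Proposition 2 therefore fails in general. Light points overtake heavy ones as they move along the chains, and the resulting traffic is the discrete Hammersley process. Its Kardar–Parisi–Zhang fluctuations produce the exponent $2/3$.

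## 6 Related Works

**Independence Samplers.** For $M=1$, Theorem 2 is due to Mengersen and Tweedie (1996) and Wang (2022). Deligiannidis and Lee (2018) proved $V_{\rm IS}\le V_1$. Cardoso et al. (2022) and Deligiannidis et al. (2024) recover the efficiency of importance sampling with Markov chains by letting the number of fresh proposals per step grow. Theorem 3 holds that number fixed.

**Recycling Proposals.** Atchadé and Perron (2005) and Douc and Robert (2011) Rao–Blackwellize a single chain. The closest algorithm to ours is the block IMH of Jacob et al. (2011), which also makes $N^2$ comparisons with $N$ proposals. Its chains start each block from a common state and read permutations of the same proposals. They are dependent, and the scheme has memory one.

**Queues and Growth Models.** Proposition 1 is an analogue of Burke's (1956) theorem, with the usual proof by reversibility (Kelly, 1979; Balázs et al., 2006). The overtaking rule resembles the exclusion process of Karimipour (1999). The proof of Theorem 3 combines forward and backward martingales (Lyons and Zheng, 1988) with a block argument in the spirit of Gonçalves and Jara (2014).

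The discrete Hammersley process is due to Seppäläinen (1997). Ciech and Georgiou (2019) found the order of its stationary height variance. Theorem 4 concerns a sum of covariances over all lags, analogous to the diffusivity studied by Quastel and Valkó (2007). We derive the estimates needed using the identity of Rains (2000) and the coupling methods of Emrah et al. (2022, 2023).

## 7 Discussions

The trade-off between mixing rate and gradient variance in MCSA is forced under reversibility and disappears without it. Passing discarded points along a line of chains also brings the long-run variance down toward its minimum.

**Limitations.** For general weights we prove only the rate $M^{-1/2}$, and we do not know whether $M^{-2/3}$ always holds. Corollary 1 is asymptotic and covers one adaptive recursion. The dependence on $w^*$ and $V_{\rm IS}$ remains, as Theorem 1 requires. We report no experiments, and the extra comparisons will matter when the likelihood is cheap.

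## References

- Andrieu, Moulines (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*
- Atchadé, Perron (2005). Improving on the independent Metropolis–Hastings algorithm. *Statist. Sinica.*
- Balázs, Cator, Seppäläinen (2006). Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.*
- Burke (1956). The output of a queuing system. *Oper. Res.*
- Cardoso, Samsonov, Thin, Moulines, Olsson (2022). BR-SNIS: Bias reduced self-normalized importance sampling. *NeurIPS.*
- Ciech, Georgiou (2019). Order of the variance in the discrete Hammersley process with boundaries. *J. Stat. Phys.*
- Deligiannidis, Jacob, Khribch, Wang (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
- Deligiannidis, Lee (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.*
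- Douc, Robert (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.*
- Emrah, Georgiou, Ortmann (2022). Coupling derivation of optimal-order central moment bounds in exponential last-passage percolation. Preprint.
- Emrah, Janjigian, Seppäläinen (2023). Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique. *Probab. Math. Phys.*
- Gonçalves, Jara (2014). Nonlinear fluctuations of weakly asymmetric interacting particle systems. *Arch. Ration. Mech. Anal.*
- Jacob, Robert, Smith (2011). Using parallel computation to improve independent Metropolis–Hastings based estimation. *J. Comput. Graph. Statist.*
- Karimipour (1999). Multispecies asymmetric simple exclusion process and its relation to traffic flow. *Phys. Rev. E.*
- Kelly (1979). *Reversibility and Stochastic Networks.* Wiley.
- Kim, Oh, Gardner, Dieng, Kim (2022). Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. *NeurIPS.*
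- Lyons, Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque.*
- Mengersen, Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*
- Naesseth, Lindsten, Blei (2020). Markovian score climbing: Variational inference with KL(p‖q). *NeurIPS.*
- Ou, Song (2020). Joint stochastic approximation and its application to learning discrete latent variable models. *UAI.*
- Quastel, Valkó (2007). $t^{1/3}$ superdiffusivity of finite-range asymmetric exclusion processes on $\mathbb Z$. *Comm. Math. Phys.*
- Rains (2000). A mean identity for longest increasing subsequence problems. Preprint.
- Seppäläinen (1997). Increasing sequences of independent points on the planar lattice. *Ann. Appl. Probab.*
- Wang (2022). Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli.*

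## Appendix A: Proofs

### A.1 Proof of Theorem 1

**(a)** Fix $\eta_0$ and a set $B$. Count the distinct entries of a state that lie in $B$ and are not entries of $\eta_0$. Under $\Pi$ this count is $\mathrm{Bin}(M,\pi(B))$, because $\pi$ has no atoms. For $\eta_k$ it is at most the number of proposals in $B$, which is $\mathrm{Bin}(kN,q(B))$.

Take $B=\{w\ge(1-\epsilon/2)w^*\}$, so that $\pi(B)>0$ and

$$
kNq(B)\le\frac{1-\epsilon}{1-\epsilon/2}\,M\pi(B).
$$

The two means differ by a positive multiple of $M$, and both variances are at most $M$. Chebyshev's inequality gives the first claim. For the second, take $B=\{w>0\}$, for which $\pi(B)=1$ and $q(B)=1/w^*$.

**(b)** We may assume $N<Mw^*$. Choose $B\subseteq\{w\ge(1-\delta)w^*\}$ with $\pi(B)$ small and positive. Let $E$ be the set of states with an entry in $B$, and let $\chi$ be its indicator, standardized under $\Pi$. Entering $E$ requires a proposal in $B$, so

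$$
\langle\chi,P\chi\rangle=1-\frac{\mathbb P(\eta_0\notin E,\ \eta_1\in E)}{\Pi(E)\Pi(E^c)}\ge1-\frac{Nq(B)}{1-(1-\pi(B))^M}.
$$

By the spectral theorem and Jensen's inequality,

$$
\langle\chi,P\chi\rangle^{2k}\le\langle\chi,P^{2k}\chi\rangle\le2\|\chi\|_\infty^2\,d(2k).
$$

Hence $\rho\ge\langle\chi,P\chi\rangle$. Let $\pi(B)\to0$ and then $\delta\to0$.

**(c)** This is a Cramér–Rao argument. Let $g$ be bounded with $q(g)=0$, and take $q'=(1+\epsilon g)q$. Then $\pi'=(1+\epsilon g)\pi/(1+\epsilon\pi(g))$.

By exactness, $\bar f_k=k^{-1}\sum_i\hat f_i$ has mean $\pi'(f)$ when the proposals and the initial state are perturbed in this way. Their likelihood ratio has a bounded derivative near $\epsilon=0$. Differentiating at zero gives

$$
\mathbb E\Big[\bar f_k\Big(\sum_{t=1}^{kN}g(Y_t^0)+\sum_{m=1}^M\big(g(X_0^m)-\pi(g)\big)\Big)\Big]=\pi(fg).\tag{2}
$$

By Cauchy–Schwarz,

$$
\operatorname{Var}\bar f_k\ge\frac{\pi(fg)^2}{kNq(g^2)+M\operatorname{Var}_\pi g}.
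$$

Thus $V\ge\pi(fg)^2/q(g^2)$. Let $g\to wf$ in $L^2(q)$. ∎

### A.2 Proof of Proposition 1

Fix $T$. Perform the $MT$ comparisons (1) in any order in which $(t,m)$ follows $(t-1,m)$ and $(t,m-1)$. Let $\Xi_i\in\mathcal Z^M\times\mathcal Z^T$ list the points held by the chains and carried by the sweeps after $i$ comparisons. Let $\iota_i$ indicate an exchange at comparison $i$.

**Lemma 1.** *If $X_0\sim\Pi$, then $\Xi_i\sim\pi^{\otimes M}\otimes q^{\otimes T}$ for all $i$. Moreover, $(\Xi_{i-1},\Xi_i,\iota_i)$ has the same law as $(\Xi_i,\Xi_{i-1},\iota_i)$.*

*Proof.* By induction, comparison $i$ acts on a pair $(x,y)\sim\pi\otimes q$ that is independent of the other coordinates. On $\{\iota_i=0\}$ nothing changes. On $\{\iota_i=1\}$ the pair has density $q(x)q(y)\min\{w(x),w(y)\}$, which is invariant under the exchange. ∎

Taking $i=MT$ gives the product law. Next, process chains $1,\dots,m-1$ first. Lemma 1 shows that $Y_1^{m-1},\dots,Y_T^{m-1}$ are i.i.d. from $q$. They are independent of the initial states and uniforms of chains $m,\dots,M$. Chain $m$ is therefore a stationary IMH chain.

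Rule (1) uses only ratios of weights, so the argument applies to every pair $(\pi',q')$. This proves exactness. Finally, $\hat f$ averages $N$ variables, each of variance $\sigma^2/M$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $\mathcal C_j$ be the convex set of laws $\pi^{\otimes j}\otimes\nu$, where $\nu$ is any law on $\mathcal Z^{M-j}$. Every law lies in $\mathcal C_0$, and $\mathcal C_M=\{\Pi\}$ is preserved by a sweep.

Start sweep $t$ from a law in $\mathcal C_j$ with $j<M$. By Lemma 1, $(X_t^1,\dots,X_t^j,Y_t^j)\sim\pi^{\otimes j}\otimes q$, independently of the remaining states and uniforms. The event

$$
E=\{U_t^{j+1}w^*\le w(Y_t^j)\}
$$

has probability $1/w^*$. The event and the rest of the sweep are jointly independent of $X_t^1,\dots,X_t^j$. Given $E^c$, the new law therefore lies in $\mathcal C_j$.

Given $E$, the point $Y_t^j$ has law $\pi$ and is accepted by chain $j+1$. The later chains then depend only on $X_{t-1}^{j+1},\dots,X_{t-1}^M$ and later uniforms. The new law lies in $\mathcal C_{j+1}$.

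The index $j$ thus advances with probability $1/w^*$ in each sweep. Hence

$$
P^k(\eta,\cdot)\ge\mathbb P\big(\mathrm{Bin}(kN,1/w^*)\ge M\big)\,\Pi .
$$

**Lower bound.** Suppose first that $w(z)=w^*$, and start chain 1 at $z$. While $z$ is in chain $j+1$, it is displaced exactly on $E$. The next chain, if there is one, then accepts it. Thus $z$ remains in the state until the index reaches $M$. States containing $z$ have $\Pi$-measure zero, which gives equality.

If the supremum is not attained, choose $z$ with $w(z)\ge(1-\delta)w^*$. Resetting $w(z)$ to $w^*$ leaves the measure $\pi$ unchanged and alters each comparison with probability at most $\delta$. Let $\delta\to0$. The value $\rho=r^N$ follows from the binomial formula.

**Comparison.** For pMCSA, apply the case $M=N=1$ to each chain. The minorizations multiply, giving $d(k)\le1-(1-r^k)^N$. Starting all chains at $z$ gives equality.

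Finally, if each of $N$ groups of $k$ trials contains a success, then there are at least $N$ successes in total. ∎

### A.4 Proof of Theorem 3

Let $X_0\sim\Pi$, and write $\|\cdot\|$ for the $L^2$ norm. Put

$$
S_T=\frac1M\sum_{t=1}^T\sum_{m=1}^Mf(X_t^m),\qquad W_T^j=\sum_{t=1}^T(wf)(Y_t^j).
$$

Then $V_M=\limsup_T\|S_T\|^2/T$. Each chain is an IMH chain, so the triangle inequality gives $V_M\le V_1$. The lower bound is Theorem 1(c).

**Step 1: Conservation.** Comparisons only permute points. For any function $g$,

$$
\sum_{t\le T}\big(g(Y_t^j)-g(Y_t^0)\big)=\sum_{m\le j}\big(g(X_0^m)-g(X_T^m)\big).
$$

Both streams are i.i.d. from $q$. For bounded $g$ with $q(g)=0$, it follows that

$$
\|W_T^j-W_T^0\|\le2M\|g\|_\infty+2\sqrt T\,\|wf-g\|_{L^2(q)}.
$$

Hence $\|W_T^j-W_T^0\|=o(\sqrt T)$.

**Step 2: Two martingales.** Let $\ell=\lceil\sqrt M\,\rceil$. Split the chains into at most $\ell$ consecutive blocks, each of size at most $\ell$. Within a block $\{j_0,\dots,j_1\}$, define

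$$
H_t^j=\sum_{m=j}^{j_1}f(X_{t-1}^m),\qquad H_t^{j_1+1}=0 .
$$

Order the comparisons sweep by sweep. For comparison $i=(t,j)$, write $x=X_{t-1}^j$ and $y=Y_t^{j-1}$, and set

$$
\xi_i=\iota_i\max\{w(x),w(y)\},\qquad\zeta_i=\xi_iH_t^j .
$$

The acceptance probability is $\min\{1,w(y)/w(x)\}$, so $\mathbb E[\xi_i\mid\Xi_{i-1}]=w(Y_t^{j-1})$. The maximum is unchanged by the comparison, so Lemma 1 also gives $\mathbb E[\xi_i\mid\Xi_i]=w(Y_t^j)$.

The variable $H_t^j$ is a function of $\Xi_{i-1}$. On $\{\iota_i=1\}$ it equals $f(Y_t^j)+H_t^{j+1}$, which is a function of $\Xi_i$. Therefore

$$
\mathbb E[\zeta_i\mid\Xi_{i-1}]=w(Y_t^{j-1})H_t^j,\qquad
\mathbb E[\zeta_i\mid\Xi_i]=(wf)(Y_t^j)+w(Y_t^j)H_t^{j+1}.
$$

Let $D_i^+=\zeta_i-\mathbb E[\zeta_i\mid\Xi_{i-1}]$ and $D_i^-=\zeta_i-\mathbb E[\zeta_i\mid\Xi_i]$. The differences $D_i^--D_i^+$ telescope over the block:

$$
\sum_{j=j_0}^{j_1}\big(f(X_{t-1}^j)-(wf)(Y_t^j)\big)=\sum_{j=j_0}^{j_1}\big(D_{t,j}^--D_{t,j}^+\big)-R_t,\tag{3}
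$$

where $R_t=(w(Y_t^{j_0-1})-1)H_t^{j_0}$.

**Step 3: Second moments.** Put $n=j_1-j+1$. By the product law of $\Xi_{i-1}$,

$$
\mathbb E\zeta_i^2=\mathbb E\big[w(y)\max\{w(x),w(y)\}(H_t^j)^2\big]
\le\mathbb E\big[(w(x)+\kappa)(H_t^j)^2\big]=V_{\rm IS}+(2n-1)\kappa\sigma^2 .
$$

With $Q=V_{\rm IS}+\ell\kappa\sigma^2$, summation gives $\sum_i\mathbb E\zeta_i^2\le TMQ$.

The $D_i^+$ are martingale differences. The $D_i^-$ are also pairwise orthogonal. Indeed, for $i'>i$, the variable $D_{i'}^-$ is a function of $\Xi_i$ and later uniforms, and $D_i^-$ has mean zero given these. Thus $\|\sum_iD_i^\pm\|\le\sqrt{TMQ}$.

By Appendix A.2, the stream entering a block is i.i.d. and independent of that block's initial states and uniforms. For a block of size $\ell'$, the $R_t$ are therefore martingale differences with variance $(\kappa-1)\ell'\sigma^2$. By the triangle and Cauchy–Schwarz inequalities, their sum over all sweeps and blocks has norm at most $\sqrt{TM\ell\kappa\sigma^2}\le\sqrt{TMQ}$.

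Sum (3) over sweeps and blocks and divide by $M$. Shifting the time index costs $O(1)$, so Step 1 yields

$$
\|S_T-W_T^0\|\le3\sqrt{TQ/M}+o(\sqrt T).\tag{4}
$$

**Step 4: Orthogonality.** By (4), $\|S_T\|=O(\sqrt T)$. Identity (2) with $N=1$ then gives

$$
T^{-1}\,\mathbb E\Big[S_T\sum_{t\le T}g(Y_t^0)\Big]\to\pi(fg)
$$

for bounded $g$ with $q(g)=0$. This extends to $g=wf$ by approximation in $L^2(q)$. Since $\|W_T^0\|^2=TV_{\rm IS}$, we obtain

$$
\|S_T\|^2=TV_{\rm IS}+\|S_T-W_T^0\|^2+o(T).
$$

Now apply (4). ∎

### A.5 Proof of Corollary 1

We use the standard Poisson equation argument (Andrieu and Moulines, 2006). Note that $k\,c^\top(\lambda_k-\lambda^*)=\sum_{i\le k}\hat f_i$.

Let $h_\lambda(\eta)=\mathbb E_\lambda[\hat f\mid\eta]$ and $\psi_\lambda=\sum_{j\ge0}P_\lambda^jh_\lambda$. Since $\Pi(h_\lambda)=0$, Theorem 2 shows that the terms decay geometrically, uniformly in $\lambda$ and $\eta$.

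Put $\delta=|\lambda-\lambda'|$. By the Lipschitz assumption, iterations under $\lambda$ and $\lambda'$ can be coupled to agree with probability at least $1-C\delta$. The $j$th terms of the two series thus differ by at most $C(j+1)\delta$. Combining the two bounds gives $\|\psi_\lambda-\psi_{\lambda'}\|_\infty\le C\delta^{2/3}$.

The variables

$$
D_i=\hat f_i+\psi_{\lambda_{i-1}}(\eta_i)-\psi_{\lambda_{i-1}}(\eta_{i-1})
$$

are bounded martingale differences. As $|\lambda_i-\lambda_{i-1}|\le C/i$, we have $\sum_{i\le k}\hat f_i=\sum_{i\le k}D_i+O(k^{1/3})$. In particular, $\lambda_k\to\lambda^*$ in $L^2$.

The conditional variance of $D_i$ has the form $v_{\lambda_{i-1}}(\eta_{i-1})$, where $\lambda\mapsto v_\lambda$ is continuous in supremum norm. Couple the last $n$ iterations with the chain frozen at $\lambda^*$, and let first $i$ and then $n$ grow. This shows that the law of $\eta_i$ tends to $\Pi$ in total variation. Hence $\mathbb ED_i^2\to\Pi(v_{\lambda^*})$.

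The same decomposition for the frozen stationary chain gives $V=N\,\Pi(v_{\lambda^*})$. The argument applies to all three schemes. ∎

### A.6 Proof of Proposition 2

Given the weights and the auxiliary randomness, the points of positive weight are i.i.d. from $\pi$. Also $V_{\rm IS}=w^*\sigma^2$.

In tMCSA, a proposal of weight zero changes no state, and any other proposal shifts all states by one position. The covariance of the state averages at a lag of $t$ sweeps is therefore

$$
\sigma^2M^{-2}\,\mathbb E\big(M-\mathrm{Bin}(t,1/w^*)\big)_+ .
$$

Since $\sum_{t\ge0}\mathbb P(\mathrm{Bin}(t,1/w^*)<j)=jw^*$,

$$
V_M=\sigma^2M^{-2}\big(w^*M(M+1)-M\big)=(1+r/M)V_{\rm IS}.
$$

For the other three schemes, all conditional covariances are nonnegative. With probability $r^{N(i+1)}$, a run of $i+1$ iterations has no proposal of positive weight, and all its estimates equal $f$ at one point. The covariance at lag $i$ is thus at least $\sigma^2r^{N(i+1)}$. Using $1-r^N\le N/w^*$,

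$$
V\ge N\sigma^2r^N\frac{1+r^N}{1-r^N}\ge2r^{2N}V_{\rm IS}.\qquad∎
$$

### A.7 Proof of Theorem 4

In Steps 1–4 we take $f=1_A-\pi(A)$. Put

$$
a=q(A),\quad b=\pi(A^c),\quad\theta=w_0/w_1,\quad u=a(1-a),\quad v=b(1-b).
$$

Then $V_{\rm IS}=v^2/u$. The logits $\alpha,\beta$ of $a,b$ satisfy $\alpha+\beta=\log\theta<0$, so $a+b<1$. Constants $c,C>0$ do not depend on $T$ or $M$.

**Step 1: A growth model.** Let $I_t^m=1\{X_t^m\notin A\}$, $J_t^m=1\{Y_t^m\in A\}$ and $\omega_t^m=1\{U_t^m\le\theta\}$. Checking the four cases shows that (1) maps $(I,J)$ to

$$
\big(\max\{I,J,\omega\}-J,\ \max\{I,J,\omega\}-I\big).
$$

Hence $I$ and $J$ are the increments, in $m$ and $t$ respectively, of the function defined by

$$
G(t,m)=\max\{G(t-1,m),\ G(t,m-1),\ G(t-1,m-1)+\omega_t^m\},
$$

with $G(t,0)=\sum_{s\le t}J_s^0$ and $G(0,m)=\sum_{j\le m}I_0^j$. This model is symmetric in its two axes.

Write $G=G(T,M)$. It is nondecreasing in all boundary variables. Let $G^I$ be its value when all $J_s^0$ are set to zero, and $G^J$ its value when all $I_0^j$ are set to zero. By induction, $G=\max\{G^I,G^J\}$.

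Let $\mathsf I_t=\sum_{m\le M}I_t^m$ and $\mathsf J^m=\sum_{t\le T}J_t^m$. Then

$$
G=\mathsf I_0+\mathsf J^M=\mathsf J^0+\mathsf I_T .
$$

Here $\mathsf I_0$ is independent of $\mathsf J^0$, and $\mathsf I_T$ is independent of $\mathsf J^M$ by Proposition 1. Define

$$
C_I=\operatorname{Cov}(\mathsf I_0,G)=\operatorname{Cov}(\mathsf I_0,\mathsf I_T),\qquad
C_J=\operatorname{Cov}(\mathsf J^0,G)=\operatorname{Cov}(\mathsf J^0,\mathsf J^M).
$$

Both are nonnegative by monotonicity. Take the covariance of the two expressions for $G$, and take variances in $\mathsf I_T-\mathsf I_0=\mathsf J^M-\mathsf J^0$. This gives

$$
\operatorname{Var}G=C_I+C_J,\qquad C_J-C_I=\Delta:=Tu-Mv.\tag{5}
$$

Thus $C_I=(Mv-Tu)_++e(T)$, where $e(T)=\min\{C_I,C_J\}$. Now $C_I/M^2$ is the covariance of the state averages at lag $T$. Summing over all lags gives

$$
M^2(V_M-V_{\rm IS})=2\sum_{T\ge1}e(T)+O(1).\tag{6}
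$$

**Step 2: An exponential identity.** Let $\mathbb E_{s,s'}$ denote expectation when the $J_t^0$ have logit $\alpha+s$ and the $I_0^m$ have logit $\beta+s'$. Put $\Lambda(x)=\log(1+e^x)$.

The factor $e^{-(s+s')\mathsf I_0}$ tilts the second logit to $\beta-s$. The two logits then sum to $\log\theta$. Proposition 1, applied to a reweighted proposal, shows that $\mathsf J^M$ is then binomial with logit $\alpha+s$. Since $G=\mathsf I_0+\mathsf J^M$,

$$
\log\mathbb E_{s,s'}e^{-(s+s')G}=T\big[\Lambda(\alpha-s')-\Lambda(\alpha+s)\big]+M\big[\Lambda(\beta-s)-\Lambda(\beta+s')\big].
$$

Let $\bar G=G-Ta-Mb$, which is centered under $\mathbb E=\mathbb E_{0,0}$. Taylor expansion gives

$$
\log\mathbb E_{s,s'}e^{-(s+s')\bar G}=\tfrac12\Delta(s'^2-s^2)-K(s^3+s'^3)+O\big((T+M)(s^4+s'^4)\big),\tag{7}
$$

where $K=\frac16\big[Tu(1-2a)+Mv(1-2b)\big]$.

**Step 3: Upper bound.** Suppose $\Delta\ge0$, and let $0\le\epsilon\le1$. The event $\{G>G^J\}$ is increasing in the $I_0^m$, and $G=G^I$ on it. Also, $G^I\le G$, and $G^I$ does not depend on the $J_t^0$. By Cauchy–Schwarz and (7),

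$$
\mathbb P(G>G^J)\le\mathbb E_{0,\epsilon}\,e^{\epsilon(G^I-G)/2}
\le\big(\mathbb E_{-2\epsilon,\epsilon}\,e^{\epsilon\bar G}\;\mathbb E_{0,\epsilon}\,e^{-\epsilon\bar G}\big)^{1/2}
\le e^{-\Delta\epsilon^2/2+C(T+M)\epsilon^3}.
$$

Choosing $\epsilon$ to be a small multiple of $\Delta/(T+M)$ gives

$$
\mathbb P(G>G^J)\le e^{-c\Delta^3/(T+M)^2}.\tag{8}
$$

Setting $I_0^1$ to zero lowers $G$ by zero or one, and by one only if $G>G^J$. The lowered value is independent of $I_0^1$. Hence

$$
0\le\operatorname{Cov}(I_0^1,G)\le\mathbb P(G>G^J).
$$

Chains $j,\dots,M$ form a stationary system with height $G-G(0,j-1)$, and $G(0,j-1)$ is independent of $I_0^j$. This observation and its mirror image give

$$
C_I=\sum_{n=1}^M\operatorname{Cov}\big(I_0^1,G(T,n)\big),\qquad
C_J=\sum_{n=1}^T\operatorname{Cov}\big(J_1^0,G(n,M)\big).\tag{9}
$$

Apply (8) to each rectangle $(T,n)$, using $(Tu-nv)^3\ge\Delta^3+v^3(M-n)^3$. Summing over $n$ yields

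$$
e(T)\le C(T+M)^{2/3}\,e^{-c|\Delta|^3/(T+M)^2}.
$$

By symmetry, this also holds for $\Delta<0$. The terms with $T\le2Mv/u$ sum to $O(M^{4/3})$. The remaining terms are at most $CT^{2/3}e^{-cT}$. The upper bound follows from (6).

**Step 4: Lower bound.** Take $T=T_0=\lceil Mv/u\rceil$, so that $0\le\Delta<u$ and $K=Mv(1-a-b)/3+O(1)$. Let $\epsilon=M^{-1/3}$ and $Z=\epsilon\bar G$. By monotonicity and (7),

$$
\mathbb Ee^Z\ge\mathbb E_{0,-\epsilon}\,e^{\epsilon\bar G}\longrightarrow e^{v(1-a-b)/3}>1 .
$$

Since $G=\max\{G^I,G^J\}$, (7) also gives

$$
\mathbb Ee^{2Z}\le\mathbb E_{-2\epsilon,0}\,e^{2\epsilon\bar G}+\mathbb E_{0,-2\epsilon}\,e^{2\epsilon\bar G}\le C .
$$

The inequality $e^z-1\le ze^z$ and Cauchy–Schwarz now imply $\mathbb EZ^2\ge c$ for large $M$. By (5), $e(T_0)\ge cM^{2/3}$.

By (9), $C_J$ is nondecreasing in $T$. For $T\ge T_0$, it follows that

$$
e(T)=C_J-\Delta\ge e(T_0)-(T-T_0)u .
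$$

Since $e\ge0$, we obtain $\sum_Te(T)\ge cM^{4/3}$. The lower bound follows from (6).

**Step 5: General $f$.** Write $f=c_f(1_A-\pi(A))+f^\perp$, where $c_f=\pi(f1_A)/v$. Then $f^\perp$ has mean zero on both $A$ and $A^c$.

Given the weights and uniforms, the points are independent with laws $\pi(\cdot\mid A)$ or $\pi(\cdot\mid A^c)$. The two components of $f$ therefore contribute additively to $V_M$, as they do to $V_{\rm IS}$.

A point cannot pass another of the same weight. For $B\in\{A,A^c\}$, the number of points in $B$ that are held at both times $0$ and $T$ is thus $(Z_{B,T})_+$, where

$$
Z_{B,T}=\sum_{m\le M}1_B(X_0^m)-\sum_{t\le T}1_B(Y_t^M).
$$

The covariance at lag $T$ for $f^\perp$ is

$$
M^{-2}\sum_B\pi\big((f^\perp)^2\mid B\big)\,\mathbb E(Z_{B,T})_+ .
$$

The variable $Z_{B,T}$ is a difference of two binomials, with mean $\mu=M\pi(B)-Tq(B)$. Hoeffding's inequality, applied to each binomial, gives

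$$
0\le\mathbb E(Z_{B,T})_+-\mu_+\le C\sqrt{M+T}\;e^{-c\mu^2/(M+T)}.
$$

Therefore $\sum_{T\in\mathbb Z}\mathbb E(Z_{B,|T|})_+=M^2\pi(B)^2/q(B)+O(M)$. The contribution of $f^\perp$ to $V_M$ is $\pi(w(f^\perp)^2)+O(1/M)$. Together with Steps 3 and 4, this proves both claims. ∎
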